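\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\bf Random Walk Approximation of Time Inconsistent Problems: The Rate $n^{-1/4}$ and Its Optimality on the Binomial Tree}
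\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karnam, Ma and Zhang reduced a class of time inconsistent optimization problems to finding the reachable set of a controlled multidimensional backward SDE. In discrete time the corresponding set is computed by a set valued Bellman recursion. We prove that, with $n$ time steps, the two sets are at Hausdorff distance $O(n^{-1/4})$. The data are assumed Markovian, Lipschitz in space, $1/2$-H\"older in time and bounded (the generator at $y=z=0$), and the increments of the walk are symmetric with an exponential moment. The forward diffusion may be controlled and degenerate. We assume no comparison principle, no convexity of the generator, no smoothness of the sets, and no optimal control. For path dependent Lipschitz data the bound is $O(n^{-1/4}\log n)$. On the binomial tree the exponent $1/4$ is optimal, already for deterministic two dimensional data, although scalar backward SDEs converge at the rate $n^{-1/2}$. The loss comes from the cost of randomizing on a tree. In dimension one we obtain a two-sided error bound for a monotone scheme for degenerate Bellman equations with a nonconvex Lipschitz term in $(v,\sigma^\top Dv)$.
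\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, reachable set, backward SDE, duality, random walk, rate of convergence.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 60H10, 49L20, 60F17, 65C30

\section{Introduction}

This paper measures how far time inconsistent control in discrete time is from its continuous time counterpart. We are concerned throughout with the precommitted value.

\medskip
\noindent{\bf I. The problem.} Karnam, Ma \& Zhang \cite{KMZ} proposed the following benchmark for time inconsistency:
\begin{equation}\label{intro}
V_0:=\sup_u\varphi(Y_0^u),\qquad Y^u_t=\xi+\int_t^Tf(s,Y^u_s,Z^u_s,u_s)\,ds-\int_t^TZ^u_s\,dB_s,
\end{equation}
where $Y^u$ is a vector. Systems of backward SDEs (BSDEs) have no comparison principle in general, and the scalar value then has no dynamic programming principle. What does evolve consistently is the {\it reachable set} $\sD_t=\{Y_t^u\}_u$. It determines the value $V_0=\sup_{\sD_0}\varphi$ for all $\varphi$ at once.

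Two descriptions of this set are available. Following Ma \& Yong \cite{MY}, its closure was identified in \cite{KMZ} with the zero set of a dual value function. The dual problem is degenerate and has an unbounded diffusion control. \.I\c{s}eri \& Zhang \cite{IZ} added a controlled forward state, showed that the set is convex, and characterized it by a set valued HJB equation when its boundary is smooth.

On a finite tree the situation is much simpler. Reachable sets obey a backward recursion, as in Feinstein \& Rudloff \cite{FR} and Kov\'a\v{c}ov\'a \& Rudloff \cite{KR}. Ararat \& Feinstein \cite{AF} studied such recursions on random walks as a step towards continuous time, without passing to the limit. Does the recursion compute the value \eqref{intro}, and with what error? We know of no earlier error bound for these sets.

\medskip
\noindent{\bf II. The main results.} We allow a controlled, possibly degenerate, forward diffusion. Let $\sD^n$ be the reachable set when $B$ is replaced by a random walk with $n$ steps, whose increments are symmetric and have an exponential moment. Under the boundedness and Lipschitz conditions of \S\ref{sect-model}, we prove the following for the Hausdorff distance $d_H$.

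\smallskip
1) For Markovian data, $d_H(\sD,\sD^n)\le Cn^{-1/4}$, uniformly in the initial time and state.

2) For path dependent data, $d_H(\sD,\sD^n)\le Cn^{-1/4}\log n$.

3) For the binomial walk, the order $n^{-1/4}$ in 1) is attained.

\smallskip
The last statement may be unexpected. When $Y$ is scalar, the supremum of $Y^u$ solves a single BSDE. For a scalar BSDE with Lipschitz Markovian data, the binomial approximation of Briand, Delyon \& M\'emin \cite{BDM} has the rate $n^{-1/2}$, by Briand, Geiss, Geiss \& Labart \cite{BGGL}. One more component halves the exponent. The reason is that a precommitted controller can profit from lotteries over her continuation values. Brownian motion provides them at an arbitrarily small cost. On a binomial tree a lottery of size $r$ needs $|Z|\approx r\sqrt n$ for a whole step, and the generator can charge $r/\sqrt n$ for it.

For standard Markovian control problems, that is, $Y$ scalar and $f$ independent of $(y,z)$, bounds of order $n^{-1/4}$ are known. See Debrabant \& Jakobsen \cite{DJ}, Jakobsen, Picarelli \& Reisinger \cite{JPR} and Krylov \cite{K20}. They rest on the comparison principle and on the convexity of the Bellman equation.

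Our results also add to the scalar theory. If $f$ is not convex in $z$ and the diffusion is controlled, the equation is a degenerate Isaacs equation. Convergence theorems for nonconvex equations are available, see Fahim, Touzi \& Warin \cite{FTW} and Possama\"{\i} \& Tan \cite{PT}. The general error bounds that we know, however, require convexity, as in Barles \& Jakobsen \cite{BJ}, or uniform ellipticity, as in Caffarelli \& Souganidis \cite{CS}. Corollary \ref{cor-scalar} needs neither convexity of $f$ nor ellipticity. For standard path dependent control, 2) may be compared with the rate $n^{-1/8}$ of Dolinsky \cite{D} and Tan \cite{T}, whose increments need not be symmetric.

\medskip
\noindent{\bf III. The approach.} We start from the duality of \cite{KMZ} and represent the squared distance to each reachable set, up to constants, as the value of a standard control problem. We then mollify the dual value of one model and evaluate it along the trajectories of the other. This symmetric use of mollification, after relaxing the coefficients, is due to Krylov \cite{K99,K00}.

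The usual argument stops at this point. Its Taylor remainder contains $|Z|^4$, whereas only $\E\int|Z|^2dt$ is bounded uniformly in the control. The lotteries just described show that large values of $Z$ do matter. Our main observation is that lotteries also make the mollified dual value almost convex, in a strong sense: its higher derivatives are dominated by its own corrected Hessian. As a result the discrete and continuous generators agree up to a {\it multiplicative} factor and an additive error which is only quadratic in $Z$. A multiplicative factor is harmless in a submartingale inequality.

In \S\ref{sect-model} we introduce the two models and state the theorems, and in \S\ref{sect-example} we prove the lower bound. The dual problems are studied in \S\ref{sect-dual} and their generators are compared in \S\ref{sect-gen}. The error bounds are proved in \S\ref{sect-proof}.

\section{Preliminaries and Main Results}\label{sect-model}

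Fix $T>0$, a Polish space $U$, and a $d$-dimensional Brownian motion $B$ on the canonical space. Matrices carry the Frobenius norm. A control starting at time $t$ is a $U$-valued process, progressively measurable for the augmented filtration of $(B_s-B_t)_{s\ge t}$. Consider
\begin{equation}\label{FBSDE}
\begin{aligned}
X_s&=x+\int_t^sb(r,X_r,u_r)\,dr+\int_t^s\sigma(r,X_r,u_r)\,dB_r,\\
Y_s&=g(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r)\,dr-\int_s^TZ_r\,dB_r,
\end{aligned}
\end{equation}
where $X$ and $Y$ take values in $\R^{d_0}$ and $\R^{d'}$. The reachable set $\sD(t,x)\subset\R^{d'}$ consists of the values $Y_t$ as the control varies. The benchmark of \cite{KMZ} is the case $X=B$.

\begin{assum}\label{assum-data}
The functions $b,\sigma,f,g$ are Borel, and there is $L\ge1$ such that

(i) $|b|$, $|\sigma|$, $|g|$ and $|f(\cdot,\cdot,0,0,\cdot)|$ are bounded by $L$;

(ii) for fixed $u$, each of $b,\sigma,f,g$ is $L$-Lipschitz for the distance $|t-t'|^{1/2}+|x-x'|+|y-y'|+|z-z'|$.
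\end{assum}

The discrete model is driven by independent copies $\zeta_1,\dots,\zeta_n$ of an $\R^d$-valued variable $\zeta$.

\begin{assum}\label{assum-walk}
$\zeta$ and $-\zeta$ have the same law, $\E[\zeta\zeta^\top]=I$, and $\E e^{|\zeta|}\le L$.
\end{assum}

Examples are Gaussian increments, Gauss--Hermite quadratures, and the {\it binomial walk}, for which $d=1$ and $\zeta=\pm1$. Set $\delta:=T/n$ and $t_k:=k\delta$, and let $\E_k$ denote conditioning on the first $k$ increments. Starting from $X_j=x$, with $u_k$ a Borel function of $\zeta_{j+1},\dots,\zeta_k$, define
\begin{equation}\label{scheme}
\begin{aligned}
X_{k+1}&=X_k+\delta b(t_k,X_k,u_k)+\sqrt\delta\,\sigma(t_k,X_k,u_k)\zeta_{k+1},\qquad Y_n=g(X_n),\\
Y_k&=\E_kY_{k+1}+\delta f(t_k,X_k,Y_k,Z_k,u_k),\qquad Z_k=\delta^{-1/2}\E_k[Y_{k+1}\zeta_{k+1}^\top].
\end{aligned}
\end{equation}
This is well posed when $L\delta<1$. Let $\sD^n(t_j,x)$ be the set of all values $Y_j$.

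If $\zeta$ has finite support, choosing controls separately on each branch gives the {\it set valued Bellman recursion}. Namely, $\sD^n(T,x)=\{g(x)\}$, and $y\in\sD^n(t_k,x)$ if and only if there are $u\in U$ and a function $\mathsf y$ on the support of $\zeta$ such that
\begin{equation}\label{Bellman}
\begin{gathered}
\mathsf y(\zeta)\in\sD^n\big(t_{k+1},\,x+\delta b(t_k,x,u)+\sqrt\delta\,\sigma(t_k,x,u)\zeta\big),\\
y=\E\,\mathsf y(\zeta)+\delta f\big(t_k,x,y,\delta^{-1/2}\E[\mathsf y(\zeta)\zeta^\top],u\big).
\end{gathered}
\end{equation}

\subsection{The main theorems}

The constants $C$, $R_0$ and $n_0$ depend only on $L$, $T$ and the dimensions, and $C$ may change from line to line.

\begin{thm}\label{thm-Markov}
Let Assumptions \ref{assum-data} and \ref{assum-walk} hold. For $n\ge n_0$,
\[
\max_{0\le k\le n}\ \sup_{x}\ d_H\big(\sD(t_k,x),\sD^n(t_k,x)\big)\le Cn^{-1/4}.
\]
\end{thm}

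All these sets lie in a fixed ball, by Lemma \ref{lem-basic} below. Hence the precommitted values $\sup_{\sD^n}\varphi$ converge to $\sup_{\sD}\varphi$ for every continuous $\varphi$, at the rate $n^{-1/4}$ if $\varphi$ is locally Lipschitz.

In the {\it path dependent case} the variable $x$ in the coefficients is replaced by a path $\bx\in C([0,T];\R^{d_0})$, with supremum norm $\|\cdot\|$. In Assumption \ref{assum-data} we replace $|x-x'|$ by $\|\bx_{t\wedge\cdot}-\bx'_{t'\wedge\cdot}\|$, and by $\|\bx-\bx'\|$ for $g$. The sets $\sD(t,\bx)$ and $\sD^n(t,\bx)$ are defined with $X=\bx$ on $[0,t]$. In the discrete model $X$ is interpolated linearly after time $t$.

\begin{thm}\label{thm-path}
Let Assumption \ref{assum-walk} and the path dependent form of Assumption \ref{assum-data} hold. For $n\ge n_0$,
\[
\max_{0\le k\le n}\ \sup_{\bx}\ d_H\big(\sD(t_k,\bx),\sD^n(t_k,\bx)\big)\le Cn^{-1/4}\log n.
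\]
\end{thm}

\begin{thm}\label{thm-lower}
Take the binomial walk, $T=2$, $d_0=1$, $d'=2$, $U=[-1,1]$, $b=\sigma=0$, $g=0$, and $\varphi(y)=y_2$. There are a generator $f$ satisfying Assumption \ref{assum-data} with $L=4$, a constant $c>0$, and points $x_n$ such that, for all large $n$,
\[
\sup_{\sD(0,x_n)}\varphi-\sup_{\sD^n(0,x_n)}\varphi\ge c\,n^{-1/4}.
\]
\end{thm}

Here the state $x$ never moves. Freezing it at $x_n$, we see that the worst case error is of order $n^{-1/4}$ even among the problems \eqref{intro} with deterministic data and $L=4$.

\subsection{Basic estimates}

We shall use the following stability estimate in both models. Suppose that $(\hat X,\hat Y)$ solves \eqref{FBSDE} with the same control, but starts at $\hat x$ and has square integrable errors $e^b,e^\sigma,e^f,e^g$ added to $b,\sigma,f,g$, all adapted to the noise after time $t$. Then
\begin{equation}\label{stability}
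|\hat Y_t-Y_t|^2\le C|\hat x-x|^2+C\,\E\Big[|e^g|^2+\int_t^T\big(|e^b_s|^2+|e^\sigma_s|^2+|e^f_s|^2\big)ds\Big].
\end{equation}
This combines the usual SDE estimate with the $L^2$ estimate for Lipschitz BSDEs in \cite{EPQ}.

For \eqref{scheme} and $n\ge n_0$, the same bound holds with Riemann sums. The error in the forward martingale increment may then be any martingale difference, whose square replaces $\delta|e^\sigma|^2$. Indeed, the forward part follows from Gronwall's lemma. For the backward part, $D:=\hat Y-Y$ satisfies $D_k=\E_kD_{k+1}+\delta h_k$. By Bessel's inequality,
\[
|h_k|\le L|D_k|+L(\delta^{-1}\Var_kD_{k+1})^{1/2}+e_k,\qquad e_k:=|e^f_k|+L|\hat X_k-X_k|.
\]
Since $|D_k|^2\le|\E_kD_{k+1}|^2+2\delta D_k\cdot h_k$, we get
\begin{equation}\label{energy}
|D_k|^2+\tfrac12\Var_kD_{k+1}\le\E_k|D_{k+1}|^2+C\delta|D_k|^2+\delta e_k^2,
\end{equation}
and Gronwall's lemma applies again.

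\begin{lem}\label{lem-basic}
Let Assumptions \ref{assum-data} and \ref{assum-walk} hold and $n\ge n_0$. For every initial condition and control:

(i) $|Y|\le R_0$ in both models, $\E\int|Z_s|^2ds\le C$ in \eqref{FBSDE}, and $\E\sum_k\Var_kY_{k+1}\le C$ in \eqref{scheme};

(ii) $Y_s\in\sD(s,X_s)$ a.s.\ for each $s$, and $Y_k\in\sD^n(t_k,X_k)$ a.s.\ for each $k$.

\noindent Moreover,

(iii) $d_H(\sD(t,x),\sD(t',x'))\le C(|t-t'|^{1/2}+|x-x'|)$, and likewise for $\sD^n$ at grid times.
\end{lem}

\begin{proof}
Part (i) is the conditional form of the a priori estimate. In discrete time, use \eqref{energy} with $D=Y$ and $e_k=L$. For (ii), freeze the noise up to the time in question. The control becomes a control starting at that time, and the solutions agree by uniqueness; see \cite{CTT} for this conditioning.

In (iii) the dependence on $x$ follows from \eqref{stability}. Let $t'=t+h$. A time shift identifies the controls on $[t',T]$ with the restrictions to $[t,T-h]$ of the controls on $[t,T]$, and it changes the coefficients by at most $L\sqrt h$. For a solution on $[t,T]$, part (i) and the boundedness of $b,\sigma$ give $\E|Y_{T-h}-g(X_{T-h})|^2\le Ch$. Now apply \eqref{stability} on $[t,T-h]$.
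\end{proof}

The estimate \eqref{stability} and parts (i) and (ii) hold for path dependent data with the same proofs.

\section{A Deterministic Example}\label{sect-example}

In this section we prove Theorem \ref{thm-lower}. For $j\ge2$, set $r:=2^{-j}$ and $h:=8r^2$, so that $1/h$ is an even integer. Define
\[
\psi_j(t,y):=r\sin(\pi t/h)\cos(\pi y/r).
\]
This function is $\pi$-Lipschitz in $y$. Its increment in $t$ is at most $\min(2r,\pi|t-t'|/(8r))\le|t-t'|^{1/2}$. Therefore
\[
f(t,x,y,z,u):=\Big(u,\ \sum_{j\ge2}(1-|x-j|)^+\psi_j(t,y_1)-|z_1|\Big)
\]
satisfies Assumption \ref{assum-data} with $L=4$. At $x=j$ the problem is to maximize
\[
Y_0^2=\E\int_0^2\big[\psi_j(t,Y^1_t)-|Z^1_t|\big]dt,\qquad\text{where}\quad Y_t^1=\E_t\int_t^2u_s\,ds.
\]
The controller is rewarded for moving $Y^1$ between the even and the odd multiples of $r$ every $h$ units of time. The noise enters only as her means of randomization.

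\begin{proof}[Proof of Theorem \ref{thm-lower}]
{\it Step 1.} We bound the continuous value from below. Fix $0<\tau<h$. Let $R_0',R_1',\dots,R_{1/h-1}'$ be the walk starting at $0$ with steps $r\sgn(B_{ih}-B_{ih-\tau})$, stopped on reaching $\pm1$. Let $R$ be its last value. Then
\[
\PP(|R|=1)\le\E R^2\le r^2/h=1/8.
\]
Take $u_t:=R\mathbf 1_{\{t\ge1\}}$. On $[ih,(i+1)h-\tau]\subset[0,1]$ we have $Y^1=R'_i$. The process $Z^1$ vanishes outside a deterministic set of measure at most $\tau/h$. Hence $\E\int|Z^1|dt\le\sqrt{\tau/h}$, which tends to $0$ with $\tau$.

On $\{|R|<1\}$ we have $\cos(\pi R'_i/r)=(-1)^i$ for all $i$, so the integral of $\psi_j$ over $[0,1]$ is at least $2r/\pi-2r\tau/h$. On the complement it is at least $-2r/\pi$.

On $[1,2]$ we have $Y^1_t=(2-t)R$. The primitive $\int_0^t\sin(\pi s/h)ds$ vanishes at $t=1,2$ and is bounded by $2h/\pi$. Integrating by parts, the integral of $\psi_j$ over $[1,2]$ is at least $-2h$. Sending $\tau\to0$, we obtain
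\begin{equation}\label{lowerC}
\sup_{\sD(0,j)}\varphi\ge\frac{2r}\pi\Big(\frac78-\frac18\Big)-2h=\frac{3r}{2\pi}-2h.
\end{equation}

{\it Step 2.} We bound the discrete value from above, assuming $\delta\le h\le\sqrt\delta/\pi$. On the binomial tree $Y^1_{k+1}-Y^1_k=-\delta u_k+\sqrt\delta Z^1_k\zeta_{k+1}$. The partial sums $\delta\sum_{i\le k}\sin(\pi t_i/h)$ are bounded in absolute value by $\delta/\sin(\pi\delta/(2h))\le h$. Summation by parts gives, along every path and for every control,
\[
\delta\sum_{k<n}\psi_j(t_k,Y^1_k)\le rh+\pi h\sum_{k<n}|Y^1_{k+1}-Y^1_k|\le7h+\pi h\sqrt\delta\sum_{k<n}|Z^1_k|.
\]
The last term does not exceed the charge $\delta\sum_k|Z^1_k|$. Thus $\sup_{\sD^n(0,j)}\varphi\le7h$.

For large $n$, choose $x_n=j$ such that $\sqrt\delta/(4\pi)<h\le\sqrt\delta/\pi$. By \eqref{lowerC} the gap is at least $3r/(2\pi)-72r^2$, and $r$ is of order $n^{-1/4}$.
\end{proof}

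\section{The Dual Problems}\label{sect-dual}

From now on Assumptions \ref{assum-data} and \ref{assum-walk} are in force and $n\ge n_0$. Write $p=(x,y)\in\R^m$, where $m:=d_0+d'$. We split a vector of $\R^m$ as $v=(v^x,v^y)$, and a matrix of $\R^{m\times d}$ as $\Sigma=(\gamma;z)$ with $z\in\R^{d'\times d}$.

The dual problem of \cite{KMZ} runs the BSDE forward and minimizes the terminal mismatch. We also let the controller violate the equations, at the running cost
\[
\ell(t,p;u,\mu,\Sigma):=|\mu^x-b(t,x,u)|^2+|\gamma-\sigma(t,x,u)|^2+|\mu^y+f(t,x,y,z,u)|^2.
\]
The gain is that the dynamics become invariant under translations of $p$.

In continuous time a dual control is a triple $(u,\mu,\Sigma)$ adapted to the noise after time $t$, with $\mu,\Sigma$ square integrable. With $P_s:=p+\int_t^s\mu\,dr+\int_t^s\Sigma\,dB$, set
\[
W(t,p):=\inf_{u,\mu,\Sigma}\E\Big[|P^y_T-g(P^x_T)|^2+\int_t^T\ell(s,P_s;u_s,\mu_s,\Sigma_s)\,ds\Big].
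\]

In discrete time, call a {\it jump} any centered, square integrable, $\R^m$-valued function $\eta$ of $\zeta$. It has the orthogonal decomposition
\begin{equation}\label{decomp}
\eta=\sqrt\delta\,\Sigma\zeta+N,\qquad\Sigma:=\delta^{-1/2}\E[\eta\zeta^\top],\qquad\E N=0,\quad\E[N\zeta^\top]=0.
\end{equation}
At step $k$ the dual controller chooses $u_k$, $\mu_k$ and a jump $\eta_k$ as functions of the past increments, with $\mu_k$ and $\eta_k(\zeta_{k+1})$ square integrable. With $P_j=p$ and $P_{k+1}=P_k+\delta\mu_k+\eta_k(\zeta_{k+1})$, set
\[
W_n(t_j,p):=\inf_{u,\mu,\eta}\E\Big[|P^y_n-g(P^x_n)|^2+\sum_{k=j}^{n-1}\big(\delta\ell(t_k,P_k;u_k,\mu_k,\Sigma_k)+|N^x_k|^2\big)\Big].
\]
We extend $W_n$ and $\sD^n$ to be constant in time on each $[t_k,t_{k+1})$. In both models $J$ denotes the cost of a dual control.

\begin{lem}\label{lem-dist}
We have $C^{-1}\dist(y,\sD(t,x))^2\le W(t,p)\le C\dist(y,\sD(t,x))^2$, and likewise for $W_n$ and $\sD^n$.
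\end{lem}

\begin{proof}
A dual trajectory solves \eqref{FBSDE} or \eqref{scheme} with errors whose total mean square is $J$. So the first inequality is \eqref{stability}. Conversely, let $y'$ be reachable, and use the drift and the martingale part of the corresponding $(X,Y)$ as a dual control. Then $P=(X,Y+y-y')$ and $J\le C|y-y'|^2$.
\end{proof}

We need only the elementary half of the dynamic programming principle.

\begin{lem}\label{lem-DPP}
The functions $W$ and $W_n$ are Borel. For constant $(u,\mu,\Sigma)$ and $t<t+h\le T$,
\begin{equation}\label{DPPc}
W(t,p)\le\E\Big[W(t+h,P_{t+h})+\int_t^{t+h}\ell(s,P_s;u,\mu,\Sigma)\,ds\Big].
\end{equation}
For all $u$, $\mu$, $k<n$ and every jump $\eta$, decomposed as in \eqref{decomp},
\begin{equation}\label{DPPd}
W_n(t_k,p)\le\E W_n(t_{k+1},p+\delta\mu+\eta)+\delta\ell(t_k,p;u,\mu,\Sigma)+\E|N^x|^2.
\end{equation}
\end{lem}

\begin{proof}
Changing $p$ translates the whole trajectory. By Minkowski's inequality, $\sqrt J$ is therefore Lipschitz in $p$, uniformly in the control. Partition a large ball into finitely many small cells, and choose for each cell a nearly optimal control starting at the later time. Outside the ball use zero drift and zero martingale part, at a cost of at most $C(1+|y|^2)$. Concatenate these controls with the given one, refine the partition and enlarge the ball. This proves \eqref{DPPc} and \eqref{DPPd}.

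Both functions are continuous in $p$. By \eqref{DPPc} with $\mu=0$ and $\Sigma=0$, the map $t\mapsto W(t,p)+C(1+|y|^2)t$ is nondecreasing. Joint measurability follows.
\end{proof}

\section{Comparison of the Two Generators}\label{sect-gen}

\subsection{Mollification}

Let $\vt\in(0,1]$ be a small number, to be fixed in \S\ref{sect-proof}. {\it No constant $C$ depends on $\vt$.} Define the smoothing scale $\e$ by
\begin{equation}\label{eps}
\delta=\vt^2\e^4,
\end{equation}
and take $n$ so large that $\e\le1/2$.

Let $\chi$ be a smooth probability density supported in $[1/2,1]$. Let $\rho$ be the probability density on $\R^m$ proportional to $\exp(-\sqrt{1+|\theta|^2})$. For a smooth kernel $\varrho$ on $\R^m$ put
\[
\|\varrho\|_j:=\max_{i\le j}\sup_\theta\frac{|D^i\varrho(\theta)|}{\rho(\theta)},\qquad
F^\varrho(t,p):=\iint F(t+\e^2s,p+\e\theta)\chi(s)\varrho(\theta)\,d\theta\,ds.
\]
All the norms $\|\rho\|_j$ are finite, and we use only kernels with this property. Note that
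\begin{equation}\label{rules}
\begin{gathered}
DF^\varrho\cdot v=-\e^{-1}F^{D\varrho\cdot v},\qquad F^\varrho(t,p+v)=F^{\varrho(\cdot-v/\e)}(t,p),\\
e^{-|\theta|}\rho\le\rho(\cdot-\theta)\le e^{|\theta|}\rho .
\end{gathered}
\end{equation}
Denoting by $\Sigma_i$ the columns of $\Sigma$, the two generators are
\begin{align*}
\cL^{\mu,\Sigma}\psi&:=\partial_t\psi+\mu\cdot D\psi+\frac12\sum_{i=1}^dD^2\psi[\Sigma_i,\Sigma_i],\\
\cA^{\mu,\eta}\psi(t,p)&:=\delta^{-1}\big[\E\psi(t,p+\eta)-\psi(t-\delta,p-\delta\mu)\big].
\end{align*}

In the rest of this section $F$ is either $W$ or $W_n$, and $\phi:=F^\rho$. We fix $u\in U$ and a point $(t,p)$ with $0\le t\le T-2\e^2$. We work under the following local hypothesis, which will be verified along trajectories in \S\ref{sect-proof}.

\begin{assum}\label{assum-local}
We are given numbers $\lambda\in[\e,1]$ and $w\ge\lambda$, a matrix $\gamma_0$ with $|\gamma_0|\le L$, and a map $z\mapsto\mu(z)$ with $|\mu^x(z)|\le L$ and $|\mu(z)|\le C(1+|z|)$. For all $s\in[t,t+\e^2]$:

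(i) $F(s,p+\e\theta)\le Cw^2(1+|\theta|^2)$ for all $\theta$;

(ii) for all $\Sigma=(\gamma;z)$ and all $p'=(x',y')$ with $|x'-x|\le L\delta$,
\[
\int\ell(s,p'+\e\theta;u,\mu(z),\Sigma)\rho(\theta)\,d\theta\le C\big(\lambda^2+|y'-y|^2+|\gamma-\gamma_0|^2\big).
\]
\end{assum}

Placing derivatives on the kernels, we get from (i), for $t'\in[t-\delta,t]$,
\begin{equation}\label{deriv}
|\partial_t^iD^jF^\varrho(t',p+\e\theta)|\le C\|\varrho\|_j\,w^2\e^{-2i-j}(1+|\theta|^2),\qquad i,j\le2.
\end{equation}

Next we mollify Lemma \ref{lem-DPP} with a kernel $\varrho\ge0$. Integrating \eqref{DPPc}, applying It\^o's formula and sending $h\to0$, we obtain
\begin{equation}\label{subc}
\cL^{\mu,\Sigma}W^\varrho(t,\cdot)\ge-\ell^\varrho(t,\cdot\,;u,\mu,\Sigma)\quad\text{on }\R^m.
\end{equation}
Take $\Sigma=(\gamma;z)$ with first column $Rv$ and the other columns zero, and $\mu=(0,-f(t,x,y,z,u))$. As $R\to\infty$ we have $|\mu|=O(R)$ and $\ell^\varrho=R^2|v^x|^2\int\varrho+O(R)$. Thus
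\begin{equation}\label{convex}
D^2W^\varrho(t,\cdot)[v,v]\ge-2|v^x|^2\int\varrho\quad\text{on }\R^m,\qquad\text{for }\varrho\ge0.
\end{equation}

For the discrete model, let $0\le\varrho\le C\rho$, let $\eta$ be a jump with $\Sigma=(\gamma;z)$ in \eqref{decomp}, and let $\mu=\mu(z)$. Integrate \eqref{DPPd} and use (ii) with $p'=p-\delta\mu$. The grid times involved lie in $[t,t+\e^2]$ because $2\delta\le\e^2/2$. We obtain
\begin{equation}\label{subd}
\cA^{\mu,\eta}W_n^\varrho(t,p)\ge-C\big(\lambda^2+\delta^2|\mu|^2+\delta^{-1}\E|\eta^x-\sqrt\delta\gamma_0\zeta|^2\big).
\end{equation}

\subsection{Domination by the Hessian}

The next lemma is the key estimate. By \eqref{rules}, it bounds the higher derivatives of $\phi$ by its corrected Hessian, in the manner of the self-concordant functions of \cite{NN}. Put
\[
|v|_*^2:=\e^{-2}|v^x|^2+\vt|v^y|^2.
\]

\begin{lem}\label{lem-Hessian}
Under Assumption \ref{assum-local} there is a constant $C_0$ such that the quadratic form $H(v):=D^2\phi(t,p)[v,v]+C_0w^2|v|_*^2$ is nonnegative, and for every kernel $\varrho$,
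\begin{equation}\label{dom}
\big|D^2F^\varrho(t,p)[v,v']\big|\le4\|\varrho\|_3\,H(v)^{1/2}H(v')^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $e$ be a unit vector, $\|\varrho\|_3\le1$, and $\kappa:=4\rho\pm\varrho$. It suffices to prove
\begin{equation}\label{claim}
D^2F^\kappa(t,p)[e,e]\ge-4C_0w^2|e|_*^2.
\end{equation}
Indeed, the two signs give $|D^2F^\varrho[e,e]|\le4H(e)$, and \eqref{dom} follows by polarization. If $F=W$, then \eqref{claim} follows from \eqref{convex} and $w\ge\e$. So let $F=W_n$.

{\it Step 1.} We estimate second differences. Fix $a\in(0,1]$ with $a^2\|\rho\|_2\le1/2$, and set $\tilde\kappa:=\kappa-a^2D^2\kappa[e,e]$. Then $\tilde\kappa\ge2\rho-2\rho=0$ and $\|\tilde\kappa\|_1\le C$. For $\tau\in\R$ define
\[
\psi(\tau):=F^\kappa(t,p+\tau\e e),\qquad\tilde\psi(\tau):=\psi(\tau)-a^2\psi''(\tau)=F^{\tilde\kappa}(t,p+\tau\e e).
\]
Consider the lottery $\eta:=\tau\e e\sgn(\zeta^1)$, where $\zeta^1$ is the first coordinate of $\zeta$ and $\sgn0=0$. Note that $q:=\PP(\zeta^1\ne0)\ge1/\E|\zeta|^4\ge1/C$. For this jump $|z|\le|\tau|\e/\sqrt\delta$, so $\mu=\mu(z)$ satisfies
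\[
\delta\e^{-2}+\delta|\mu|\e^{-1}\le C\vt\e^2(1+|\tau|).
\]
By \eqref{deriv},
\[
|F^{\tilde\kappa}(t,p)-F^{\tilde\kappa}(t-\delta,p-\delta\mu)|\le C\vt\e^2w^2(1+|\tau|)^3.
\]
Together with \eqref{subd} for the kernel $\tilde\kappa$, this yields
\begin{align*}
\frac q2\big[\tilde\psi(\tau)+\tilde\psi(-\tau)-2\tilde\psi(0)\big]
&\ge-C(1+|\tau|)^3\big(\vt\e^2w^2+\delta+\e^2|e^x|^2\big)\\
&\ge-C(1+|\tau|)^3\e^2w^2|e|_*^2.
\end{align*}
In the last line we used \eqref{eps}, $\e\le w$ and $\vt\le|e|_*^2$.

{\it Step 2.} We pass from differences to the derivative without a remainder. Two integrations by parts give
\[
\int\tilde\psi(\tau)\frac{e^{-|\tau|/a}}{2a}\,d\tau=\psi(0)=\tilde\psi(0)+a^2\psi''(0).
\]
Averaging the inequality of Step 1 against this symmetric density, we get $\psi''(0)\ge-C\e^2w^2|e|_*^2$. Since $\psi''(0)=\e^2D^2F^\kappa(t,p)[e,e]$, this is \eqref{claim}.
\end{proof}

\subsection{Exchanging the generators}

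We now show that each mollified dual value almost satisfies the submartingale inequality of the {\it other} model.

\begin{prop}\label{prop-transfer}
Let Assumption \ref{assum-local} hold, $\Sigma=(\gamma_0;z)$, and $\mu=\mu(z)$.

(i) If $F=W_n$, then
\[
\cL^{\mu,\Sigma}\phi(t,p)\ge-C\lambda^2-C\vt w^2(1+|z|^2).
\]

(ii) If $F=W$, and $\eta=\sqrt\delta\Sigma\zeta+N$ is a jump as in \eqref{decomp} with $N^x=0$ and $\E|\eta^y|^2\le R_0^2$, then
\[
\cA^{\mu,\eta}\phi(t,p)\ge-C\lambda^2-C\vt w^2\big(1+\delta^{-1}\E|\eta^y|^2\big).
\]
\end{prop}

\begin{proof}
In case (i) put $N:=0$. We suppress the time $t$, evaluate at $p$ unless indicated, and write
\begin{gather*}
\eta_0:=\sqrt\delta\Sigma\zeta,\qquad\Lambda:=1+|z|^2+\delta^{-1}\E|N|^2,\qquad\beta:=\delta\Lambda\e^{-2},\\
\cE:=\vt w^2\Lambda,\qquad S:=\frac12\sum_iH(\Sigma_i)\ge0,\qquad\cL\phi:=\cL^{\mu,\Sigma}\phi.
\end{gather*}
Thus $\cE$ is the error allowed in the statement, and $\beta$ compares the size of a step with the smoothing scale. By Young's inequality and \eqref{eps},
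\begin{equation}\label{young}
w^2\big(\e^{-2}+\e^{-1}\sqrt\Lambda\big)\le2w^2\big(\vt^{-1}\e^{-2}+\vt\Lambda\big)=2(1+\beta^{-1})\cE.
\end{equation}
Hence \eqref{deriv} and the definition of $H$ give
\begin{equation}\label{S}
0\le S\le\cL\phi+C(1+\beta^{-1})\cE.
\end{equation}
Let $\beta_0\in(0,(10L)^{-2}]$ be a constant, to be fixed in Step 3.

{\it Step 1.} Suppose that $\beta\ge\beta_0$. Then (i) follows from \eqref{S}. In case (ii), \eqref{convex} and Jensen's inequality give $\E\phi(p+\eta)\ge\phi(p)-\delta L^2$. Also $\delta|\mu|\le C\sqrt\delta\le C\e$. So by \eqref{deriv}, $w\ge\e$ and \eqref{young},
\[
\cA^{\mu,\eta}\phi\ge-Cw^2\big(\e^{-2}+\e^{-1}\sqrt\Lambda\big)\ge-C(1+\beta_0^{-1})\cE.
\]

{\it Step 2.} From now on $\beta\le\beta_0$. Then
\begin{equation}\label{eta0}
|\eta_0|^2\le L^2\beta\e^2|\zeta|^2,\qquad|\eta_0|\le\e|\zeta|/10,\qquad H(\eta_0)\le2\delta|\zeta|^2S.
\end{equation}
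By \eqref{rules} and \eqref{dom}, for $s\in[0,1]$,
\[
\big|D^4\phi(p+s\eta_0)[\eta_0,\eta_0,\eta_0,\eta_0]\big|\le C\e^{-2}|\eta_0|^2e^{|\zeta|/10}H(\eta_0).
\]
The odd terms in Taylor's formula have mean zero, by the symmetry of $\zeta$. Therefore
\[
\Big|\E\phi(p+\eta_0)-\phi(p)-\frac\delta2\sum_iD^2\phi[\Sigma_i,\Sigma_i]\Big|\le C\delta\beta S.
\]
Since $\delta|\mu|\le C\e$, estimate \eqref{deriv} also gives
\[
\big|\phi(t,p)-\phi(t-\delta,p-\delta\mu)-\delta(\partial_t\phi+\mu\cdot D\phi)\big|\le Cw^2\delta^2(\e^{-4}+\Lambda\e^{-2})\le C\delta\cE.
\]
Combining the last two displays,
\begin{equation}\label{consistency}
|\cA^{\mu,\eta_0}\phi-\cL\phi|\le C\beta S+C\cE,\qquad\text{where}\quad\beta S\le\beta\cL\phi+C\cE\ \text{ by \eqref{S}.}
\end{equation}
In case (i), \eqref{subd} gives $\cA^{\mu,\eta_0}\phi\ge-C\lambda^2$. Thus $(1+C\beta)\cL\phi\ge-C\lambda^2-C\cE$, which proves (i).

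{\it Step 3.} In case (ii) it remains to treat the orthogonal part $N$. We claim that
\begin{equation}\label{orth}
\E[\phi(p+\eta_0+N)-\phi(p+\eta_0)]\ge-C\delta(\beta S+\cE).
\end{equation}
Since $N^x=0$, \eqref{convex} shows that $D^2W^\varrho[N,N]\ge0$ whenever $\varrho\ge0$. Let $\iota:=\min(1,\e/|N|)$. For $0\le s\le\iota$, the kernel $\rho(\cdot-(\eta_0+sN)/\e)-e^{-1-|\zeta|/10}\rho$ is nonnegative. Keeping only these values of $s$ in the integral form of Taylor's remainder, we find
\[
\phi(p+\eta_0+N)-\phi(p+\eta_0)\ge D\phi(p+\eta_0)\cdot N+\alpha D^2\phi[N,N],\qquad\alpha:=\tfrac12\iota e^{-1-|\zeta|/10}.
\]
Write $D\phi(p+\eta_0)\cdot N=D\phi\cdot N+D^2\phi[\eta_0,N]+Q$. The first two terms have mean zero by \eqref{decomp}. By \eqref{rules}, \eqref{dom} and \eqref{eta0},
\[
|Q|\le C\e^{-1}|\eta_0|e^{|\zeta|/10}H(\eta_0)^{1/2}H(N)^{1/2}
\le\alpha H(N)+C\delta\beta S\,(1+|N|/\e)|\zeta|^4e^{3|\zeta|/10}.
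\]
Here $H(N)=D^2\phi[N,N]+C_0\vt w^2|N|^2$, and $\E|N|^2\le\delta\Lambda\le\e^2$. The Cauchy--Schwarz inequality and $\E e^{|\zeta|}\le L$ now give \eqref{orth}.

By \eqref{consistency} and \eqref{orth},
\[
\cA^{\mu,\eta}\phi\ge(1-C_1\beta)\cL\phi-C\cE,
\]
with $C_1$ independent of $\beta_0$. Fix $\beta_0\le1/C_1$. Since $\cL\phi\ge-C\lambda^2$ by \eqref{subc} and Assumption \ref{assum-local}(ii), part (ii) follows.
\end{proof}

\section{The Error Bounds}\label{sect-proof}

The reachable sets are uniformly bounded, so we may assume that $\e$ is smaller than any prescribed constant. Let $T'$ be the largest grid time not exceeding $T-2\e^2$.

\subsection{The Markovian case}\label{sect-Markov}

\begin{proof}[Proof of Theorem \ref{thm-Markov}]
{\it Step 1.} Let $F=W_n$, $\phi=F^\rho$, and
\[
M:=\sup\big\{\dist(y,\sD^n(t_j,x)):\ 0\le j\le n,\ x\in\R^{d_0},\ y\in\sD(t_j,x)\big\}\le2R_0.
\]
By Lemma \ref{lem-basic}(iii), both reachable sets lie within $C\e$ of $g(x)$ at times $t\ge T'$. So consider $t_j<T'$, and let $P=(X,Y)$ solve \eqref{FBSDE} from $(t_j,x)$. Lemmas \ref{lem-basic} and \ref{lem-dist} give
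\begin{equation}\label{ends}
\dist(Y_{t_j},\sD^n(t_j,x))^2\le C\phi(t_j,P_{t_j})+C\e^2,\qquad\phi(T',P_{T'})\le C\e^2.
\end{equation}
For $t\in[t_j,T']$ and $s\in[t,t+\e^2]$, the same lemmas give
\[
F(s,P_t+\e\theta)\le C(M+\e)^2(1+|\theta|^2).
\]
Hence Assumption \ref{assum-local} holds a.s.\ at $(t,P_t)$, with $\lambda=\e$, $w=M+\e$, $u=u_t$ and
\begin{equation}\label{frozen}
\gamma_0=\sigma(t,X_t,u_t),\qquad\mu(z)=\big(b(t,X_t,u_t),-f(t,X_t,Y_t,z,u_t)\big).
\end{equation}
Its part (ii) is a direct consequence of Assumption \ref{assum-data}(ii). The gradient of $\phi$ is bounded along $P$ by \eqref{deriv}. It\^o's formula, Proposition \ref{prop-transfer}(i) and Lemma \ref{lem-basic}(i) yield
\[
\phi(t_j,P_{t_j})\le\E\phi(T',P_{T'})+C\e^2+C\vt w^2\,\E\int_{t_j}^{T'}(1+|Z_t|^2)dt\le C\e^2+C\vt w^2.
\]
Using \eqref{ends} and taking the supremum over $j$, $x$ and the control, we arrive at
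\begin{equation}\label{absorb}
M^2\le C\e^2+C\vt(M+\e)^2.
\end{equation}

{\it Step 2.} Now let $F=W$, and define $M$ with $\sD$ and $\sD^n$ interchanged. Let $P_k=(X_k,Y_k)$ solve \eqref{scheme} from $(t_j,x)$. The analogue of \eqref{ends} holds. For $t_k<T'$, condition on the first $k$ increments and define $\gamma_0$ and $\mu(\cdot)$ by \eqref{frozen} at step $k$. Set
\[
p:=\E_kP_{k+1}=P_k+\delta\mu(Z_k),\qquad\eta:=P_{k+1}-p.
\]
Then $\eta^x=\sqrt\delta\gamma_0\zeta_{k+1}$, $\E_k|\eta^y|^2=\Var_kY_{k+1}\le R_0^2$, and $|p-P_k|\le C\sqrt\delta\le C\e$. So Assumption \ref{assum-local} holds at $(t_{k+1},p)$ with $\lambda=\e$ and $w=M+\e$. Proposition \ref{prop-transfer}(ii) reads
\[
\E_k\phi(t_{k+1},P_{k+1})-\phi(t_k,P_k)\ge-C\delta\e^2-C\vt w^2(\delta+\Var_kY_{k+1}).
\]
Summing over $k$ and using Lemma \ref{lem-basic}(i), we obtain \eqref{absorb} again.

{\it Step 3.} The constant in \eqref{absorb} does not depend on $\vt$. Fix $\vt$ with $C\vt\le1/4$. Then in both cases $M\le C\e=C\vt^{-1/2}\delta^{1/4}$.
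\end{proof}

\subsection{The path dependent case}

We cannot mollify in the whole path. Instead, the dual controller keeps a {\it record} of the path, which she may falsify slightly at no cost. We mollify only in the current state and treat the record as a parameter.

\begin{proof}[Proof of Theorem \ref{thm-path}]
{\it Step 1.} We begin with the regularity of the sets. For a forward process $X$ of either model, let $\osc X$ be the supremum of $|X_s-X_{s'}|$ over times $s,s'$ not earlier than the initial time, with $|s-s'|\le4\e^2$. Each such pair lies in one of $C\e^{-2}$ grid intervals of length at most $10\e^2$.

On any of these intervals, the increment $I$ of a coordinate of the martingale part of $X$ satisfies $\E e^{\pm I/\e}\le C$. In discrete time this follows from $\E e^{v\cdot\zeta}\le e^{C|v|^2}$ for $|v|\le1/2$. Doob's inequality gives $\PP(\osc X\ge a\e)\le C\e^{-2}e^{-a/C}$ for $a>0$. We can thus fix $A\ge8$, independent of $\vt$, such that
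\begin{equation}\label{osc}
\lambda:=A\e\log(1/\e)\quad\text{satisfies}\quad\PP(\osc X\ge\lambda/4)\le C\e^2,\qquad\E(\osc X)^2\le C\lambda^2.
\end{equation}
For $|t-t'|\le4\e^2$ we then have
\begin{equation}\label{pathreg}
d_H\big(\sD(t,\bx),\sD(t',\bx')\big)\le C\big(\lambda+\|\bx_{t\wedge\cdot}-\bx'_{t'\wedge\cdot}\|\big),
\end{equation}
and likewise for $\sD^n$ at grid times. Indeed, by stability we may assume $t<t'$ and $\bx'=\bx_{t\wedge\cdot}$. Repeat the proof of Lemma \ref{lem-basic}(iii). The time shift now also moves the forward path, by at most its oscillation, and \eqref{osc} bounds the resulting error.

{\it Step 2.} We modify the dual problems. The state is $(t,\br,p)$, where $\br$ is a continuous path on $[0,t]$. There is an additional square integrable $\R^{d_0}$-valued control $c$, constant on grid intervals in the discrete model. It extends the record by
\[
\dot\br_s=\e^{-2}(c_s-\br_s),\qquad s\ge t.
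\]
In the costs of \S\ref{sect-dual} we evaluate $b,\sigma,f,g$ on $\br$, and we add to $\ell$ the penalty
\[
\Pi(c_s-x),\qquad\text{where}\quad\Pi(v):=\e^{-2}\big((|v|-\lambda)^+\big)^2.
\]
Let $F(t,\br,p)$ be the value in either model, and $\mathsf d$ the distance from $y$ to the reachable set of that model at $(t,\br)$. We claim that
\begin{equation}\label{pathdist}
\mathsf d^2\le C\big(F+\lambda^2+|x-\br_t|^2\big),\qquad F\le C\big(\mathsf d^2+\lambda^2+|x-\br_t|^2\big),\qquad F\le C(1+|y|^2).
\end{equation}

Let $X$ be a continuous path equal to $\br$ on $[0,t]$. Since $|X_s-X_{s'}|\le(1+\e^{-2}|s-s'|)\osc X$ after time $t$, solving the equation for $\br$ gives
\begin{equation}\label{filter}
|\br_s-X_s|\le C\osc X+\int_t^s\e^{-2}e^{-(s-s')/\e^2}|c_{s'}-X_{s'}|\,ds'.
\end{equation}
Given a dual control, let $X$ be the true forward process with the same $u$. We have $|c-P^x|\le\lambda+\e\sqrt{\Pi(c-P^x)}$. By \eqref{filter} and the Cauchy--Schwarz inequality,
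\[
|\br_s-X_s|\le C\osc X+\lambda+\sup_{t\le s'\le s}|P^x_{s'}-X_{s'}|+\Big(\int_t^T\Pi(c_{s'}-P^x_{s'})\,ds'\Big)^{1/2}.
\]
In discrete time the last two terms use grid times only, the interpolation error being covered by $\osc X$. Insert this bound in the equation for $P^x-X$. Doob's inequality, Gronwall's lemma and \eqref{osc} give
\[
\E\|\br-X\|^2\le C\big(J+\lambda^2+|x-\br_t|^2\big).
\]
The stability of the backward equation now yields the first inequality in \eqref{pathdist}.

For the second, translate a true trajectory as in Lemma \ref{lem-dist} and take $c=P^x$. The penalty vanishes, and $\|\br-X\|\le C\osc X+|x-\br_t|$ by \eqref{filter}. For the third, keep $P$ constant and take $c=x$.

If $c$ is a fixed deterministic function, constant on grid intervals, then so is its record $\br$ deterministic. Using this $c$ on the first interval, the proof of Lemma \ref{lem-DPP} shows that $(s,p)\mapsto F(s,\br,p)$ satisfies \eqref{DPPc} or \eqref{DPPd} with the new $\ell$. The penalty does not depend on $(\mu,\Sigma)$, so \eqref{convex} is unchanged. All of \S\ref{sect-gen} therefore applies to this function. Note also that $F$ is continuous in $\br$, by Minkowski's inequality.

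{\it Step 3.} Let $M$ be either of the one-sided distances of \S\ref{sect-Markov}, with the supremum now taken over initial paths. By \eqref{pathreg}, initial times $t_j\ge T'$ contribute at most $C\lambda$. Take a true trajectory $P=(X,Y)$ of one model, starting at $(t_j,\bx)$ with $t_j<T'$, and let $F$ be the dual value of the other model. We feed the record with the delayed trajectory:
\[
\br:=\bx\ \text{ on }[0,t_j],\qquad c_s:=X_{(t_k-2\e^2)\vee t_j}\quad\text{for }s\in[t_k,t_{k+1}),\ k\ge j.
\]
Let $\phi$ be the mollification of $F(\cdot,\br,\cdot)$ with the kernel $\rho$. For $t\le t_{k+1}$, the function $\phi(t,\cdot)$ involves $c$ only up to time $t_{k+1}+\e^2$. It is thus known at time $t_k$. On each grid interval we may condition on the past and treat $\phi$ as deterministic.

Let $\tau$ be the first time at which the oscillation of $X$ up to that time reaches $\lambda/4$. For a discrete trajectory use the first such grid time. For $t<\tau\wedge T'$ and $(t-\delta)\vee t_j\le s\le t+\delta+\e^2$, the definition of $c$ and \eqref{filter}, applied to $X_{t\wedge\cdot}$, give
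\begin{equation}\label{track}
|c_s-X_t|\le\lambda/4,\qquad\|\br_{s\wedge\cdot}-X_{t\wedge\cdot}\|\le C\lambda.
\end{equation}

We check Assumption \ref{assum-local} before $\tau$, at the points used in \S\ref{sect-Markov}, with $w=M+\lambda$. Part (i) follows from Lemma \ref{lem-basic}(ii), \eqref{pathreg}, \eqref{pathdist} and \eqref{track}. In part (ii) the coefficients are handled by \eqref{track}. The points $x'$ there satisfy $|c_s-x'|\le\lambda/4+2L\delta\le\lambda/2$, so the penalty contributes at most
\[
\int\Big(\Big(|\theta|-\frac\lambda{2\e}\Big)^+\Big)^2\rho(\theta)\,d\theta\le Ce^{-\lambda/(4\e)}\le C\e^2.
\]

We may therefore apply Proposition \ref{prop-transfer} as in \S\ref{sect-Markov}, up to time $\tau\wedge T'$. By \eqref{pathreg}, \eqref{pathdist} and \eqref{track}, the first bound in \eqref{ends} holds with $\lambda$ in place of $\e$, and so does the second on $\{\tau>T'\}$. On $\{\tau\le T'\}$ we have $\phi(\tau,P_\tau)\le C$ by the last bound in \eqref{pathdist}, and this event has probability at most $C\e^2$. Hence
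\[
M^2\le C\lambda^2+C\vt(M+\lambda)^2.
\]
Fixing $\vt$ small gives $M\le C\lambda\le Cn^{-1/4}\log n$.
\end{proof}

\subsection{The one dimensional case}

We return to Markovian data and take $d'=1$. Put $v(t,x):=\sup\sD(t,x)$. When $U$ is compact and the data are continuous in $u$, this is the viscosity solution, in Peng \cite{P}, of
\begin{equation}\label{PDE}
\partial_tv+\sup_{u\in U}\Big\{\frac12\tr(\sigma\sigma^\top D^2v)+b\cdot Dv+f(t,x,v,Dv^\top\sigma,u)\Big\}=0,\qquad v(T,\cdot)=g.
\end{equation}
The equation may be degenerate, and it is in general neither convex nor concave. Its natural scheme is $v^n_n=g$ and
\begin{equation}\label{monotone}
v^n_k(x)=\sup_{u\in U}\Big\{\E v^n_{k+1}(x^u)+\delta f\big(t_k,x,v^n_k(x),\delta^{-1/2}\E[v^n_{k+1}(x^u)\zeta^\top],u\big)\Big\},
\end{equation}
where $x^u:=x+\delta b(t_k,x,u)+\sqrt\delta\sigma(t_k,x,u)\zeta$.

\begin{cor}\label{cor-scalar}
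Let Assumptions \ref{assum-data} and \ref{assum-walk} hold, with $d'=1$ and $\zeta$ finitely supported. If $n\ge n_0$ and $L\sqrt\delta\max|\zeta|\le1$, then
\[
\max_k\sup_x|v(t_k,x)-v^n_k(x)|\le Cn^{-1/4}.
\]
\end{cor}

\begin{proof}
The restriction on $\delta$ makes the solution $y$ of \eqref{Bellman} a nondecreasing continuous function of $\mathsf y$. Suppose that $v^n_{k+1}=\sup\sD^n(t_{k+1},\cdot)$. Then $\sup\sD^n(t_k,x)=y^*:=\sup_uy_u$, where $y_u$ is the fixed point of the contraction $\Gamma_u$ given by the braces in \eqref{monotone}. Since $0\le y^*-\Gamma_u(y^*)\le2(y^*-y_u)$, we have $y^*=\sup_u\Gamma_u(y^*)$, that is, $y^*=v_k^n(x)$. Conclude by induction and Theorem \ref{thm-Markov}.
\end{proof}

\begin{rem}
(i) Theorem \ref{thm-lower} concerns the uniform error for Lipschitz data, and its proof uses the fact that every martingale increment on the binomial tree is seen by $Z$. On a richer tree the part $N$ in \eqref{decomp} provides free lotteries. We do not know whether the exponent can then be improved, nor whether the logarithm in Theorem \ref{thm-path} is needed.

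(ii) The boundedness of $b$, $\sigma$ and $g$ is used throughout. Mean-variance problems with bounded coefficients and a bounded Lipschitz payoff are covered, but the unconstrained example of \cite[\S2.1]{KMZ} is not. \qed
\end{rem}

\end{document}
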